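# Universality of the Worst-Case Error of Kernel Regression in the Polynomial Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean squared error of kernel ridge regression (KRR) is known precisely when the sample size $n$ is polynomial in the dimension $d$. Precise results for adversarial test inputs have been confined to the proportional regime $n\asymp d$. We determine the worst-case error of inner-product KRR on the sphere for all polynomial sample sizes $n\ge d^{1+\delta}$, including interpolation and the critical scalings $n\asymp d^k$. For Lipschitz targets, the fluctuations of the predictor have the same extrema, over any prescribed set, as an explicit spherical spin glass. When the bias is negligible, this gives the sup-norm error, the Lipschitz constant of the error, and the adversarial risk at every attack radius, each up to a factor $1+o(1)$. One consequence holds for every bounded target. With noisy labels, the interpolant has Lipschitz constant at least of order $d^{1/4}$, and perturbations of size $\rho\gg d^{-1/4}$ make its risk diverge, even when overfitting is benign. The proof combines polynomial approximation of the kernel, sharp concentration of resolvent quadratic forms, and a Lindeberg argument for the free energy of the predictor.

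## 1 Introduction

Kernel regression is one of the few nonlinear learning methods whose test error can be computed in high dimensions. If $n$ is polynomial in $d$, an inner-product kernel matrix behaves like a polynomial kernel matrix plus a multiple of the identity. This structure explains why kernel interpolation can fit noise at no cost in mean squared error, and why that error peaks at each scale $n\asymp d^k$ (Ghorbani et al., 2021; Xiao et al., 2022).

These results average over the test input, whereas robustness concerns the worst input in a neighborhood. Bubeck and Sellke (2021) showed that smooth interpolation of noisy data requires about $nd$ parameters. A kernel machine has infinitely many, so their bound leaves its robustness undecided. Exact adversarial risks are available when $n\asymp d$ (Javanmard et al., 2020; Hassani and Javanmard, 2024), where the predictor is effectively linear in the perturbation. With more data, the adversary maximizes a random nonconvex polynomial with dependent coefficients. This leads to the question we study:

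> *How large is the error of high-dimensional kernel regression when an adversary chooses or perturbs the test input?*

### 1.1 Main contributions

We consider uniform inputs on the unit sphere and label noise of unit variance. Let $v$ be the variance term of the usual test error.

- **Universality.** Extrema of the centered predictor, and of its difference quotients, match those of a Gaussian field with covariance $\xi(x^\top x')$. Here $\xi$ is an explicit polynomial with two terms (Theorem 1).
- **Uniform error.** When the bias is negligible, the sup-norm error is $(1+o(1))\sqrt d\,\mathsf G(\xi)$, where $\mathsf G$ is the ground state energy of a spherical spin glass. For $n\asymp d^2$ and bounded ridge, this is asymptotic to $\sqrt{2dv}$ (Theorem 2).
- **Adversarial risk.** One formula gives the risk at all attack radii (Theorem 3). For every bounded target, interpolation fails at radii much larger than $d^{-1/4}$ (Corollary 4).

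### 1.2 Related work

**Kernel regression in the polynomial regime.** El Karoui (2010) linearized kernel matrices for $n\asymp d$. Ghorbani et al. (2021) computed the test error between consecutive integer powers of $d$, and Xiao et al. (2022) computed it at integer powers. Pandit et al. (2024) treated anisotropic data for $n\asymp d^2$. The effective ridge formulas used below appear in Bordelon et al. (2020), and Misiakiewicz and Saeed (2024) proved non-asymptotic versions. We claim no novelty for these mean-square formulas.

**Robustness of interpolation.** Dohmatob and Bietti (2022) and Bombari et al. (2023) study random feature and neural tangent models through the gradient at a typical test point. Hao and Zhang (2024) prove that benign overfitting can coexist with diverging adversarial risk. Peng and Yang (2026) and Hou (2026) study adversarial loss in nonparametric settings. Dong and Ma (2023) give sample complexity bounds for sup-norm recovery of Gaussian random fields, using the small sup norm of random spherical harmonics. We know of no earlier exact asymptotics for a worst-case loss of KRR beyond the proportional regime.

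**Universality.** Applying the Lindeberg method to a smoothed maximum is standard for spin glasses with independent couplings (Chatterjee, 2005; Carmona and Hu, 2006). Hu and Lu (2023) and Montanari and Saeed (2022) compare feature vectors with Gaussian vectors to prove universality of training and average test errors. We use both ideas.

### 1.3 Technical novelties

| Work | Regime | Quantity computed exactly |
|---|---|---|
| Xiao et al. (2022) | $n\asymp d^k$ | Mean squared error |
| Pandit et al. (2024) | $n\asymp d^2$, anisotropic | Mean squared error |
| Hassani and Javanmard (2024) | $n\asymp d$, random features | Adversarial risk |
| This paper | $d^{1+\delta}\le n\le d^{1/\delta}$ | Sup-norm error, adversarial risk at all radii |

We first write the kernel matrix as a polynomial kernel matrix plus a ridge, as in Ghorbani et al. (2021) and Pandit et al. (2024). We then replace the polynomial feature vectors by Gaussian ones, one at a time, inside a smoothed maximum over $e^{O(d\log d)}$ test points. Three estimates make this possible.

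First, the leave-one-out denominators must concentrate to precision $o(\sqrt{d/n})$. General bounds for quadratic forms of tensor features are too weak for this. Using rotation invariance and the randomness of the resolvent, we obtain precision $n^{-1/2}d^{o(1)}$.

Second, when $n\asymp d^k$ the leave-one-out prediction is as large as the noise. Its square must decouple from the update at all test points simultaneously. We show this by viewing the relevant correlation as a quadratic form in the label noise.

Third, hypercontractivity does not provide the exponential moments needed to expand a smoothed maximum. We use a two-scale moment bound for polynomials on the sphere.

### 1.4 Preliminaries

**Notation.** The unit sphere $\mathbb S\subset\mathbb R^d$ carries the uniform probability measure and the geodesic distance $\operatorname{dist}$. We write $\|g\|_j$ for the $L^j(\mathbb S)$ norm, and $\|g\|_{\rm Lip}=\|g\|_\infty+\operatorname{Lip}(g)$. Vectors have Euclidean norm $|\cdot|$. Matrices have operator norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. Constants depend only on the kernel and on the constants in our assumptions, and $d$ is always large.

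For deterministic $a$, we write $Y\prec a$ or $Y=O_\prec(a)$ if
$$(\mathbb E|Y|^j)^{1/j}\le C_{j,\tau}d^\tau a\qquad\text{for all }j\ge1,\ \tau>0.$$
This relation is preserved by sums, products, conditional expectations and maxima of polynomially many variables. It implies that $\mathbb P(|Y|>d^\tau a)$ decays faster than any power of $d$.

**Spherical harmonics.** Let $P_k$ project onto the harmonics of degree $k$. This space has dimension $B_k\sim d^k/k!$. An orthonormal basis $(Y_{ki})$ satisfies $\sum_iY_{ki}(x)Y_{ki}(x')=B_kQ_k(x^\top x')$, with $Q_k(1)=1$. For fixed $k$, the coefficients of $Q_k(t)-t^k$ are $O(1/d)$, and $|Q_k(t)|\lesssim(|t|+d^{-1/2})^k$. The monomial $t^k$ is a convex combination of $Q_0,\dots,Q_k$.

**Ground state energy.** For a polynomial $\xi$ with nonnegative coefficients, set
$$\mathsf G(\xi)=\frac12\inf_\zeta\Big\{\xi'(0)\zeta(0)+\int_0^1\Big(\xi''(t)\zeta(t)+\frac1{\zeta(t)}\Big)dt\Big\},$$
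where $\zeta:[0,1]\to(0,\infty)$ is continuous, concave and nonincreasing. For example, $\mathsf G(t)=1$, $\mathsf G(t^2)=\sqrt2$ and $\mathsf G(t^3)\approx1.657$.

### 1.5 Organization of the paper

Section 2 states the results and Section 3 discusses their scope. Appendix A collects auxiliary facts. Appendix B proves Theorem 1, and Appendix C derives its consequences.

## 2 Main results

### 2.1 Spin glass approximation of the kernel predictor

Given data $(x_i,y_i)_{i\le n}$, let $K_{ij}=h(x_i^\top x_j)$. The KRR predictor is
$$\hat f(x)=\sum_{i=1}^n\alpha_i\,h(x_i^\top x),\qquad \alpha=(K+\lambda I)^{-1}y.$$

**Assumption 1.** For a fixed $\delta\in(0,1/2]$, we have $d^{1+\delta}\le n\le d^{1/\delta}$ and $0\le\lambda\le n/d-1$.

**Assumption 2.** The function $h(t)=\sum_{k\ge0}c_kt^k$ is fixed, all $c_k$ are positive, $h(1)<\infty$, and $h(1)-h(t)\le C\sqrt{1-t}$ on $[0,1]$.

This covers the Gaussian and Laplace kernels, and ReLU neural tangent kernels with at least two hidden layers.

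**Assumption 3.** The $x_i$ are independent and uniform on $\mathbb S$, and $y_i=f_*(x_i)+\varepsilon_i$. The noise variables are i.i.d., independent of the inputs, centered, of variance one, and of bounded sub-Gaussian norm.

Other noise levels follow by rescaling the labels. Expand $h=\sum_k\mu_kQ_k$ and put $\sigma_k=\mu_k/B_k$. Let $\kappa>0$ be the unique solution of
$$\frac\lambda\kappa+\sum_{k\ge0}\frac{\mu_k}{n\sigma_k+\kappa}=1.\tag{1}$$
Define
$$s_k=\frac{n\sigma_k}{n\sigma_k+\kappa},\qquad \bar f=\sum_ks_kP_kf_*,\qquad V=\frac1n\sum_kB_ks_k^2,\qquad v_k=\frac{B_ks_k^2}{n(1-V)},\qquad v=\sum_kv_k.$$
Thus $\bar f$ is the usual deterministic equivalent of $\hat f$, and $v_k$ is the variance in degree $k$. Let $m\ge1$ be the integer with $d^m\le n/(1+\lambda)<d^{m+1}$. Let $H$ be the centered Gaussian field on $\mathbb S$ with
$$\mathbb E\,H(x)H(x')=\xi(x^\top x'),\qquad \xi(t)=v_mt^m+v_{m+1}t^{m+1}.$$

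**Assumption 4.** The target is deterministic and $\|f_*\|_\infty\le d^{1/\delta}$. For some $b\in[d^{-\delta/3},1]$, we have $\|f_*-\bar f\|_j\le C_jb$ for all $j\ge2$.

Every uniformly bounded target satisfies this with $b=1$. Every target with $\|f_*\|_{\rm Lip}\le d^{1/2-\delta/3}$ satisfies it with $b=d^{-\delta/3}$ (Appendix C.4).

To treat values and increments together, call a linear functional a *probe* if it has the form
$$\ell(g)=a\,g(x)+a'\,\frac{g(x')-g(x)}{\operatorname{dist}(x,x')},\qquad x\ne x',\quad |a|,|a'|\le1.$$
Let $\Omega$ be the event $\max_{i\ne j}|x_i^\top x_j|\le d^{-1/4}$. Its probability is at least $1-2n^2e^{-\sqrt d/2}$.

**Theorem 1 (Universality of extrema).** *Under Assumptions 1–4, let $\mathcal L$ be any nonempty deterministic set of probes, and let $u:\mathcal L\to\mathbb R$ be bounded and deterministic. Then*
$$\mathbf 1_\Omega\Big|\sup_{\ell\in\mathcal L}\{\ell(\hat f-\bar f)+u(\ell)\}-\mathbb E\sup_{\ell\in\mathcal L}\{\ell(H)+u(\ell)\}\Big|\prec\sqrt{b\,d\,v}.$$
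*The constants do not depend on $\mathcal L$ or $u$.*

The extrema of $H$ have order $\sqrt{dv}$, so the error is of lower order whenever $b$ is polynomially small. For example, every target with $\|f_*\|_{\rm Lip}\le d^{1/2-\delta/3}$ satisfies
$$\|\hat f-f_*\|_\infty=(1+o_{\mathbb P}(1))\,\mathbb E\|\bar f-f_*+H\|_\infty .$$
For merely bounded targets, the theorem gives $\mathbf 1_\Omega\|\hat f-\bar f\|_{\rm Lip}\prec\sqrt{dv}$.

### 2.2 The uniform error and the Lipschitz constant

The formulas become explicit when the noise dominates the bias.

**Assumption 5.** We have $\|f_*\|_\infty\le d^{1/\delta}$ and
$$\operatorname{Lip}(\bar f-f_*)+\sqrt d\,|P_0(\bar f-f_*)|\le Cd^{-\delta/3}\sqrt{dv}.$$

This always holds for $f_*=0$, so the results below describe the fitted noise for any target. For bounded $\lambda$, it also holds for the following targets (Appendix C.4):

- linear functions of unit variance;
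- uniformly bounded polynomials of bounded degree;
- polynomials of fixed degree $k$ and unit $L^2$ norm, provided $n\ge d^{3k/2}$.

**Theorem 2 (Asymptotic uniform error).** *Under Assumptions 1–3 and 5,*
$$\|\hat f-f_*\|_\infty=(1+o_{\mathbb P}(1))\sqrt d\,\mathsf G(\xi),\qquad \operatorname{Lip}(\hat f-f_*)=(1+o_{\mathbb P}(1))\,\mathbb E\operatorname{Lip}(H).$$
*Both right-hand sides have order $\sqrt{dv}$.*

### 2.3 The adversarial risk

For $\rho\in[0,\pi]$, define the risk conditional on the training data by
$$\mathcal R(\rho)=\mathbb E_x\sup_{\operatorname{dist}(x,x')\le\rho}\big(\hat f(x')-f_*(x')\big)^2.$$
Put $\xi_\varphi(t)=\xi(\cos^2\varphi+t\sin^2\varphi)$ and $A(\rho)=\sqrt d\,\max_{0\le\varphi\le\rho}\mathsf G(\xi_\varphi)$.

**Theorem 3 (Asymptotic adversarial risk).** *Under Assumptions 1–3 and 5, for every sequence $\rho=\rho_d\in[0,\pi]$,*
$$\mathcal R(\rho)=(1+o_{\mathbb P}(1))\Big(v+2\sqrt{2v/\pi}\,A(\rho)+A(\rho)^2\Big).$$
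*Moreover $A(\rho)\asymp\rho\sqrt{dv}$, and $A(\rho)=(1+O(\rho))\,\rho\sqrt{d\,\xi'(1)}$.*

If $\operatorname{Lip}(f_*)=o(\sqrt{dv})$, the same formula holds with $f_*(x)$ in place of $f_*(x')$ in the definition of $\mathcal R$.

**Remark (The quadratic regime).** For $n\asymp d^2$ and bounded $\lambda$, the polynomial $\xi/v$ tends to $t^2$. Constant $\zeta$ is optimal for polynomials of degree two, because $\zeta(0)\ge\int\zeta$. Hence $A(\rho)\sim\sqrt{2dv}\,\sin(\min\{\rho,\pi/2\})$, and the uniform error is asymptotic to $\sqrt{2dv}$.

No choice of target improves these orders.

**Corollary 4 (Lower bounds for every target).** *Under Assumptions 1–3, for any bounded Borel $f_*$ and any sequence $\rho\in[0,\pi]$, with probability tending to one,*
$$\|\hat f-f_*\|_\infty\ge c\sqrt{dv},\qquad \operatorname{Lip}(\hat f)\ge c\sqrt{dv},\qquad \mathcal R(\rho)\ge c\,v\,(1+d\rho^2).$$
*If $\lambda$ is bounded, then $dv\ge c\sqrt d$.*

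**Remark (Benign overfitting and regularization).** Let $\lambda=0$ and $n\asymp d^{k+a}$, with $k\ge1$ an integer and $0<a<1$. Then $v\asymp d^{-\min(a,1-a)}$, so overfitting is benign. Nevertheless, under Assumption 5, the uniform error has order $d^{\max(a,1-a)/2}$. The adversarial risk vanishes exactly when $\rho\ll d^{-\max(a,1-a)/2}$.

For $k\ge2$ and general $\lambda$, the definition of $V$ shows that $dv\to0$ exactly when $\lambda\gg d^{(1+a)/2}$. This is the ridge needed to remove the noise uniformly.

## 3 Conclusion

The degreewise variances that determine the average error of KRR also determine its worst-case fluctuations, through a spin glass ground state. The leading constants are proved when the unlearned part of the target is polynomially smaller than the noise. When the two are comparable, we obtain the fluctuation scale only up to a factor $d^{o(1)}$. The proof uses rotation invariance, and it does not cover anisotropic inputs or adversarial training.

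## Appendix A. Auxiliary lemmas

Let $D$ be a fixed integer. We use the following known facts.

**(F1) Bernstein's inequality on great circles.** A scalar or vector polynomial $g$ of degree at most $D$ satisfies $\operatorname{Lip}(g)\le D\|g\|_\infty$. Hence $\|g\|_\infty$ is at most twice its maximum over a fixed net of $e^{Cd}$ points. If $g$ is random and each value has sub-Gaussian norm $O(1)$, it follows that $(\mathbb E\|g\|_\infty^j)^{1/j}\le C_j\sqrt d$.

**(F2) Moment inequalities on the sphere.** Let $j\ge2$. Polynomials of degree at most $D$ satisfy $\|g\|_j\le C_{j,D}\|g\|_2$ (Beckner, 1992). Lipschitz functions satisfy $\|g-P_0g\|_j\le C\sqrt{j/d}\,\||\nabla g|\|_j$, by the logarithmic Sobolev inequality (Aida and Stroock, 1994).

**(F3) Burkholder's inequality.** Let $F$ be a function of at most $n$ independent variables, and let $F_{-i}$ not depend on the $i$th. If $F-F_{-i}\prec a$ uniformly in $i$, then $F-\mathbb EF\prec\sqrt n\,a$. If $F$ also depends on a further independent variable $x$, the same holds for $F-\mathbb E[F\mid x]$. For vector-valued $F$, the Efron–Stein inequality gives $\mathbb E|F-\mathbb EF|^2\le\sum_i\mathbb E|F-F_{-i}|^2$.

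**(F4) Hanson–Wright inequality** (Vershynin, 2018). For a vector $\varepsilon$ of independent standardized sub-Gaussian variables, with probability at least $1-2e^{-t}$,
$$|\varepsilon^\top M\varepsilon-\operatorname{tr}M|\le C(\sqrt t\,\|M\|_F+t\|M\|).$$

**(F5) Ground state formula** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). For a fixed polynomial $\xi$ with nonnegative coefficients, the centered Gaussian field with covariance $\xi(x^\top x')$ has expected maximum $(\mathsf G(\xi)+o(1))\sqrt d$. In those papers the linear term is a deterministic external field. The form used here follows by conditioning on the linear term and rotating. A constant term does not change the expected maximum.

**Lemma 5.** *For polynomials $g$ of degree at most $D$ and all $j\ge2$,*
$$\|g\|_j\le C_D\Big(\sqrt j\,\|g\|_2+\frac jd\|g\|_\infty\Big).$$

*Proof.* The spherical gradient of $g$ is a polynomial of degree at most $D+1$. Applying (F1) twice gives $\operatorname{Lip}(|\nabla g|)\le C\|g\|_\infty$. The eigenvalues of the spherical Laplacian give $\||\nabla g|\|_2\le C\sqrt d\,\|g\|_2$. Now apply the second inequality of (F2) to $|\nabla g|$, and then to $g$. ∎

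**Lemma 6.** *Let $J(x)$ index the $d$ largest values of $|x_i^\top x|$. There is a random variable $\Xi\prec1$ such that, for every $x\in\mathbb S$,*
$$\sum_{i\in J(x)}(x_i^\top x)^2\le\Xi,\qquad \max_{i\notin J(x)}(x_i^\top x)^2\le\Xi/d.$$

*Proof.* Let $X_J$ have rows $(x_i)_{i\in J}$, and take $\Xi=\max_{|J|=d}\|X_J\|^2$. The standard bound for sub-Gaussian rows is $\mathbb P(\|X_J\|>C+t)\le2e^{-cdt^2}$. A union bound over at most $n^d$ sets gives $\Xi\prec1$. The second inequality follows from the first. ∎

## Appendix B. Proof of Theorem 1

Section B.1 reduces the kernel to finitely many features. Sections B.2–B.4 replace those features by Gaussian vectors. Sections B.5 and B.6 analyze the Gaussian model, and Section B.7 combines the estimates.

### B.1 Polynomial truncation of the kernel

Fix $D=\lceil100/\delta\rceil$. Call a quantity *negligible* if it is $O_\prec(n^{-10})$. Put $h_>=\sum_{k>D}\mu_kQ_k$ and $\gamma=\lambda+h_>(1)$.

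**Lemma 7.** *We have $\mu_k\to c_k$ for $k\le D$. For $|t|<1$,*
$$|h_>(t)|+\sqrt{1-t^2}\,|h_>'(t)|\le C(|t|+d^{-1/2})^D.$$

*Proof.* Let $g(t)=\sum_{k>D}c_kt^k$. Then $h_>=g-g_0$, where $g_0$ is the projection of $g$ onto polynomials of degree at most $D$, in $L^2$ of the law of one spherical coordinate $t$.

The norm of $g_0$ is $O(d^{-(D+1)/2})$. The moments of $\sqrt d\,t$ converge to Gaussian moments, so the coefficient of $t^k$ in $g_0$ is $O(d^{(k-D-1)/2})$. This proves the bound for $g_0$. It also proves $\mu_k\to c_k$, since $Q_k\to t^k$ coefficientwise.

The bound for $g$ is immediate when $|t|\le1/2$. Elsewhere, convexity gives
$$|g'(t)|\le h'(|t|)\le\frac{h(1)-h(|t|)}{1-|t|}\le\frac C{\sqrt{1-|t|}}.\qquad∎$$

In particular $\gamma\asymp1+\lambda$. The numbers $n\sigma_k$ are uniformly negligible for $k>D$. Thus (1) gives $\kappa\asymp\gamma$ and, up to a negligible error,
$$\frac\gamma\kappa+\sum_{k\le D}\frac{\mu_k}{n\sigma_k+\kappa}=1.\tag{2}$$
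The $k$th summand is $B_ks_k/n$, so $V\le1-c$. Since $s_k\asymp\min\{1,n/(\gamma d^k)\}$ for $k\le D$,
$$v\asymp V\asymp\frac{d^m}n+\frac n{\gamma^2d^{m+1}},\qquad \sum_{k\notin\{m,m+1\}}v_k\lesssim\frac Vd.\tag{3}$$
Set $\eta=\sqrt{V/n}$. Using $m\ge1$ and the geometric mean of the two terms in (3), we get
$$V\gtrsim\frac dn,\qquad V\gtrsim\frac1{\gamma\sqrt d},\qquad \eta\lesssim\frac V{\sqrt d},\qquad V+\frac1\gamma\lesssim d^{-1/4}\sqrt{dV}.\tag{4}$$

Let $\psi(x)\in\mathbb R^N$ have coordinates $\sqrt{\sigma_k}\,Y_{ki}(x)$ for $k\le D$, and let $\Pi_k$ project onto the $k$th block. Define
$$\Sigma=\sum_{k\le D}\sigma_k\Pi_k,\qquad T=n\Sigma+\kappa I,\qquad |\theta|_\Sigma=|\Sigma^{1/2}\theta|=\|\theta^\top\psi\|_2.$$
Write $\sum_{k\le D}P_kf_*=\theta_*^\top\psi$, and put $\bar\theta=nT^{-1}\Sigma\theta_*$.

We have $\|P_kf_*\|_{\rm Lip}\le(1+k)\sqrt{B_k}\,\|f_*\|_2$, and $(1+k)^2/B_k$ decreases in $k$ when $d\ge6$. Therefore
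$$\|\bar f-\bar\theta^\top\psi\|_{\rm Lip}\le Cn\,d^{-D/2}\|f_*\|_2,\tag{5}$$
which is negligible.

### B.2 Resolvent bounds for hybrid samples

A *row* consists of a feature vector $\psi$, a clean label $z$, and an independent noise variable as in Assumption 3. There are two types:

- a *spherical* row has $(\psi,z)=(\psi(x),f_*(x))$ with $x$ uniform;
- a *Gaussian* row has $\psi\sim N(0,\Sigma)$ and $z=\theta_*^\top\psi$.

By Assumption 4, (5) and (F2), both types satisfy
$$\mathbb E\psi\psi^\top=\Sigma,\qquad \mathbb Ez\psi=\Sigma\theta_*,\qquad z-\bar\theta^\top\psi\prec b,\qquad (\mathbb E|M\psi|^j)^{1/j}\le C_j\|M\Sigma^{1/2}\|_F\tag{6}$$
for every deterministic matrix $M$.

A *hybrid* is a sample of $n-O(1)$ independent rows of prescribed types. Let $\Psi$, $\mathbf z$ and $\boldsymbol\varepsilon$ be its feature matrix, clean labels and noise. Define
$$R=(\Psi^\top\Psi+\gamma I)^{-1},\qquad \theta^s=R\Psi^\top\mathbf z,\qquad \theta^e=R\Psi^\top\boldsymbol\varepsilon,\qquad \theta=\theta^s+\theta^e.$$
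For a fresh row $(\psi,z,\varepsilon)$, put
$$q=\psi^\top R\psi,\qquad r^s=z-\psi^\top\theta^s,\qquad r^e=\varepsilon-\psi^\top\theta^e,\qquad r=r^s+r^e.$$
Adding this row gives
$$R^+=R-\frac{R\psi\psi^\top R}{1+q},\qquad \theta^+=\theta+\frac r{1+q}R\psi,\qquad z+\varepsilon-\psi^\top\theta^+=\frac r{1+q}.\tag{7}$$
The last two identities also hold for the signal and noise parts separately. All bounds below are uniform over hybrids.

**Lemma 8.** *Every hybrid satisfies:*

(a) $\|T^{1/2}RT^{1/2}\|\prec1$.

(b) $\|\Sigma^{1/2}R\Sigma^{1/2}\|\prec n^{-1}$, $\ \|\Sigma^{1/2}R\Sigma^{1/2}\|_F\prec\eta$, $\ \|\Sigma^{1/2}R\Psi^\top\|\prec n^{-1/2}$, *and* $\max_i|R\psi_i|_\Sigma\prec\eta$.

(c) $\sup_x|R\psi(x)|_\Sigma\prec\eta$ *and* $\sup_{x,x'}|\psi(x)^\top R\psi(x')|\prec d^{-1/4}\sqrt{dV}$.

(d) $|\theta^s-\bar\theta|_\Sigma\prec b$ *and* $|\theta^e|_\Sigma\prec\sqrt V$. *Consequently $r^s\prec b$ and $r^e\prec1$.*

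*Proof.* (a) Let $n'$ be the number of rows, fix $\tau>0$, and put $T_\tau=n'\Sigma+d^\tau I$. Truncate each row at $|\psi_i|^2\le d^{\tau/2}$. Since $|\psi_i|\prec1$, this has a superpolynomially small effect on probabilities and covariances.

The truncated matrices $T_\tau^{-1/2}\psi_i\psi_i^\top T_\tau^{-1/2}$ have norms and total variance at most $d^{-\tau/2}$. Also $\log N=O(\log d)$. The matrix Bernstein inequality (Vershynin, 2018) gives $\Psi^\top\Psi\succeq n'\Sigma-T_\tau/2$ outside an event of superpolynomially small probability. This implies $R^{-1}\succeq cd^{-\tau}T$. On the exceptional event, use the deterministic bound $\|T^{1/2}RT^{1/2}\|\le Cn$.

(b) We have $\Sigma^{1/2}R\Sigma^{1/2}\preceq\|T^{1/2}RT^{1/2}\|\,\Sigma T^{-1}$. The eigenvalues of $\Sigma T^{-1}$ are $s_k/n$, which proves the first two bounds. The third follows from $R\Psi^\top\Psi R\preceq R$. For the fourth, let $R_{-i}$ omit row $i$. Then $|R\psi_i|_\Sigma\le|R_{-i}\psi_i|_\Sigma\prec\eta$ by (7) and (6).

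(c) Split $\psi(x)=\psi_{\rm lo}+\psi_{\rm hi}$ into degrees at most $m$ and greater than $m$. We have $|T^{-1/2}\psi_{\rm lo}|^2=\sum_{k\le m}B_ks_k/n\lesssim V$. So (a) gives $\sup_x|R\psi_{\rm lo}|_\Sigma\prec\eta$. For the other part, write
$$R\psi_{\rm hi}=\gamma^{-1}\psi_{\rm hi}-R\Psi^\top a(x),\qquad a(x)=\gamma^{-1}\Psi\psi_{\rm hi}.$$
By (3), $\gamma^{-2}|\psi_{\rm hi}|_\Sigma^2\lesssim\gamma^{-2}d^{-m-1}\lesssim\eta^2$. We divide the coordinates of $a(x)$ into three groups.

For spherical rows, $|a_i(x)|\lesssim\gamma^{-1}(|x_i^\top x|+d^{-1/2})^{m+1}$, with $m+1\ge2$. By Lemma 6, the at most $d$ such rows with the largest overlaps contribute $O_\prec(1)$ to the $\ell^1$ norm, uniformly in $x$. The other spherical rows contribute $O_\prec(n\gamma^{-2}d^{-m-1})=O_\prec(V)$ to the squared Euclidean norm.

For fixed $x$, the Gaussian rows give independent centered Gaussian coordinates of variance $O(\eta^2)$. By the net in (F1), their Euclidean norm is $O_\prec(\eta(\sqrt n+\sqrt d))=O_\prec(\sqrt V)$, uniformly in $x$.

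Apply the fourth bound of (b) to the first group, and the third bound to the other two. This proves the first claim. The second follows from (a), (4) and
$$\psi(x)^\top T^{-1}\psi(x)=\sum_{k\le D}B_ks_k/n\lesssim V+1/\gamma.$$

(d) Since $\kappa\bar\theta=n\Sigma(\theta_*-\bar\theta)$,
$$\theta^s-\bar\theta=R\Psi^\top(\mathbf z-\Psi\bar\theta)-\frac{\gamma n}\kappa R\Sigma(\theta_*-\bar\theta).$$
Both terms are $O_\prec(b)$ in the norm $|\cdot|_\Sigma$, by (b) and (6). Conditionally on $\Psi$, the moments of $|\theta^e|_\Sigma$ are bounded by constant multiples of the corresponding powers of $(\sum_i|R\psi_i|^2_\Sigma)^{1/2}$, which is $O_\prec(\sqrt V)$. The residual bounds now follow from (6). ∎

### B.3 Concentration of resolvent quadratic forms

**Lemma 9.** *Let $M$ be one of $R$, $\Pi_kR$ and $\gamma R^2$. For a fresh row of either type,*
$$\psi^\top M\psi-\mathbb E\operatorname{tr}(\Sigma M)\prec\eta.$$

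*Proof.* First let $\psi=\psi(x)$ be spherical, and put $F=\psi^\top M\psi$. A rotation of $\mathbb R^d$ acts on the features by a block diagonal orthogonal matrix. This action preserves the law of the feature vectors of both types. Hence $\mathbb E[F\mid x]$ does not depend on $x$, and it equals $\mathbb E\operatorname{tr}(\Sigma M)$.

Let $F_{-i}$ omit row $i$. By (7) and $\gamma R_{-i}^2\preceq R_{-i}$, the difference $|F-F_{-i}|$ is bounded by a constant times a sum of products of two factors of the form
$$|\psi^\top M'\psi_i|,\qquad M'\in\{R_{-i},\ \Pi_kR_{-i},\ \gamma R_{-i}^2\}.$$
For each choice, $\|\Sigma^{1/2}M'\Sigma^{1/2}\|_F\le\|\Sigma^{1/2}R_{-i}\Sigma^{1/2}\|_F\prec\eta$. Applying (6) to $\psi$ and then to $\psi_i$ shows that each factor is $O_\prec(\eta)$. Now (F3) gives $F-\mathbb EF\prec\sqrt n\,\eta^2\le\eta$.

Averaging over $x$ gives $\operatorname{tr}(\Sigma M)-\mathbb E\operatorname{tr}(\Sigma M)\prec\eta$. The Gaussian case follows from this and (F4). ∎

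### B.4 Replacing one row

We first discretize $\mathcal L$. Write $x'=x\cos\varphi+e\sin\varphi$ with $e\perp x$ a unit vector. A difference quotient is the average of the derivative along this arc. By (F1), for polynomials $g$ of degree at most $D$, the value $\ell(g)$ is therefore $C\|g\|_\infty$-Lipschitz in the parameters $(a,a',x,e,\varphi)$.

Partition the parameters into $e^{O(d\log d)}$ cells of diameter $d^{-C'}$. Keep one probe from each cell that meets $\mathcal L$, and assign to it the supremum of $u$ over that cell. We have $\|(\theta-\bar\theta)^\top\psi\|_\infty\prec\sqrt N$ and $\|H\|_\infty\prec\sqrt d$. For large $C'$, the suprema associated with these two polynomials thus change negligibly. So we may assume $\log|\mathcal L|\le Cd\log d$ when working with them.

Put $w_\ell=\ell(\psi)\in\mathbb R^N$. On these polynomials $|\ell(g)|\le C\|g\|_\infty$, so by duality $w_\ell$ lies in $C$ times the convex hull of $\{\pm\psi(x)\}$. Hence Lemma 8(c) also holds with $w_\ell$ in place of $\psi(x)$, uniformly in $\ell$. Define
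$$\Phi(\theta)=\frac1\beta\log\sum_{\ell\in\mathcal L}\exp\big(\beta[w_\ell^\top(\theta-\bar\theta)+u(\ell)]\big),\qquad \beta=\sqrt{\frac d{bV}}.$$
This differs from the corresponding maximum by at most $\beta^{-1}\log|\mathcal L|\prec\sqrt{bdV}$. Assumptions 1 and 4 give
$$\eta\le\sqrt{d/n}\le\beta\eta\le d^{-\delta/3}\le b,\qquad \frac\beta d\,d^{-1/4}\sqrt{dV}\le d^{-1/6}.\tag{8}$$

**Lemma 10.** *Let $\theta_{\rm sph}$ and $\theta_{\rm G}$ be computed from $n$ spherical rows and $n$ Gaussian rows, respectively. Then*
$$\Phi(\theta_{\rm sph})-\mathbb E\Phi(\theta_{\rm G})\prec\sqrt{bdV}.$$

*Proof.* Take a hybrid with $n-1$ rows. Let $\langle\cdot\rangle$ average over $\ell$, with weights proportional to the summands of $\Phi(\theta)$. Let $\mathbb E_0$ integrate over a fresh row. By (7),
$$\Phi(\theta^+)-\Phi(\theta)=\beta^{-1}\log\langle e^U\rangle,\qquad U_\ell=\frac{\beta r\,p_\ell}{1+q},\qquad p_\ell=w_\ell^\top R\psi.$$
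The weights do not depend on the fresh row. Thus (6) and Lemma 8(c) give $\langle|p|^j\rangle\prec\eta^j$ for fixed $j$.

*Step 1: expansion.* Put $U_0=U-\langle U\rangle$. We claim that
$$\mathcal E:=\big|\log\langle e^U\rangle-\langle U\rangle-\tfrac12\langle U_0^2\rangle\big|\le16\,\langle|U|^3e^{3|U|}\rangle.\tag{9}$$
Let $a=\langle e^{U_0}\rangle-1\ge0$ and $\chi(t)=|t|^3e^{3|t|/2}$. Taylor's theorem gives $|a-\frac12\langle U_0^2\rangle|\le\langle\chi(U_0)\rangle$. Together with Jensen's inequality, it also gives $a-\log(1+a)\le a^{3/2}\le\langle\chi(U_0)\rangle$. Since $\chi$ is even and convex, $\langle\chi(U_0)\rangle\le\langle\chi(2U)\rangle$. This proves (9).

Fix a small $\tau>0$, and consider the event on which
$$|r|\le d^\tau,\qquad \max_\ell|Rw_\ell|_\Sigma\le d^\tau\eta,\qquad \max_{\ell,x}|w_\ell^\top R\psi(x)|\le d^{\tau-1/4}\sqrt{dV}.$$
On it, $|U_\ell|\le U'_\ell:=\beta d^\tau|p_\ell|$. Condition on a hybrid satisfying the last two inequalities. For a spherical fresh row, Lemma 5 and (8) give
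$$(\mathbb E_0U_\ell'^{\,j})^{1/j}\le Cd^{2\tau}\big(\sqrt j\,d^{-\delta/3}+j\,d^{-1/6}\big)\qquad\text{for all }j\ge2.$$
The same bound holds for a Gaussian row. Hence $\mathbb E_0e^{tU'_\ell}\le2$ for each fixed $t$ and large $d$.

By (9), Jensen, Cauchy–Schwarz and (6), the $j$th moment of $\mathcal E$ on this event is at most $C_j(d^{2\tau}\beta\eta)^{3j}$. The complement has superpolynomially small probability, and always $\mathcal E\le2\max_\ell|U_\ell|+\max_\ell U_\ell^2\prec d^C$. So $\mathcal E\prec(\beta\eta)^3$.

Let $\bar q=\mathbb E\operatorname{tr}(\Sigma R)$. Replacing $q$ by $\bar q$ through Lemma 9, we obtain
$$\Phi(\theta^+)-\Phi(\theta)=\frac{r\langle p\rangle}{1+\bar q}+\frac{\beta r^2(\langle p^2\rangle-\langle p\rangle^2)}{2(1+\bar q)^2}+O_\prec(\eta^2+\beta^2\eta^3).\tag{10}$$

*Step 2: matching the two terms.* By (6), $\mathbb E_0[rp_\ell]=w_\ell^\top R\Sigma(\theta_*-\theta)$ for both types of row.

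For the second term, Lemma 8(d) gives $r^2=(r^e)^2+O_\prec(b)$. With $W=\Psi R\psi$, we have
$$\mathbb E_0[(r^e)^2p_\ell p_{\ell'}]=\mathbb E_0[p_\ell p_{\ell'}]+\boldsymbol\varepsilon^\top M_{\ell\ell'}\boldsymbol\varepsilon,\qquad M_{\ell\ell'}=\mathbb E_0[p_\ell p_{\ell'}WW^\top].$$
These matrices do not depend on $\boldsymbol\varepsilon$. Hölder's inequality, (6) and Lemma 8 give
$$\max_{\ell,\ell'}\|M_{\ell\ell'}\|\le C\max_\ell|Rw_\ell|_\Sigma^2\;\|\Sigma^{1/2}R\Psi^\top\|^2\prec\eta^2/n.$$
Apply (F4) conditionally on $\Psi$, with a union bound over all pairs. This yields
$$\max_{\ell,\ell'}|\boldsymbol\varepsilon^\top M_{\ell\ell'}\boldsymbol\varepsilon-\operatorname{tr}M_{\ell\ell'}|\prec\eta^2\sqrt{d/n}.$$
By Lemma 9, $|W|^2=\psi^\top(R-\gamma R^2)\psi=\omega+O_\prec(\eta)$, where $\omega$ is deterministic and the same for both types. Using Hölder's inequality and (8), we conclude that
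$$\max_{\ell,\ell'}\big|\mathbb E_0[r^2p_\ell p_{\ell'}]-(1+\omega)\,w_\ell^\top R\Sigma Rw_{\ell'}\big|\prec b\eta^2$$
for both types.

*Step 3: summation.* Changing the type of one row therefore changes $\mathbb E\Phi$ by $O_\prec(\eta^2+\beta b\eta^2+\beta^2\eta^3)$. By (8), all $n$ changes together cost $O_\prec(V+\beta bV)=O_\prec(\sqrt{bdV})$.

Finally, (10) shows that adding one row changes $\Phi$ by $O_\prec(\eta)$. Thus (F3) gives $\Phi(\theta_{\rm sph})-\mathbb E\Phi(\theta_{\rm sph})\prec\sqrt V$. ∎

### B.5 Deterministic equivalents

The next lemma is a standard leave-one-out computation. We include it because we need this precision.

**Lemma 11.** *Suppose that all $n$ rows have the same type. Then*
$$\|(\mathbb E\theta^s-\bar\theta)^\top\psi\|_\infty\prec bV,\qquad \mathbb E|\theta^s-\mathbb E\theta^s|_\Sigma^2\prec b^2V,\qquad |\Pi_k\theta^e|^2_\Sigma=v_k+O_\prec(\eta).$$

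*Proof.* In this proof, unmarked quantities use $n-1$ rows, and a superscript $+$ indicates all $n$ rows.

*The effective ridge.* Let $\bar q_k=\mathbb E\operatorname{tr}(\Sigma\Pi_kR)$ and $\bar q=\sum_k\bar q_k\le h(1)/\gamma$. Take the expected trace of $I=\gamma R^++\sum_iR^+\psi_i\psi_i^\top$ over block $k$. Exchangeability, (7) and Lemma 9 give
$$B_k=\frac\gamma{\sigma_k}\mathbb E\operatorname{tr}(\Sigma\Pi_kR^+)+n\,\mathbb E\frac{\psi^\top\Pi_kR\psi}{1+q}=\Big(\frac\gamma{\sigma_k}+\frac n{1+\bar q}\Big)\big(\bar q_k+O_\prec(\eta)\big).$$
With $\tilde\kappa=\gamma(1+\bar q)$, this reads
$$\frac{\bar q_k}{1+\bar q}=\frac{\mu_k}{n\sigma_k+\tilde\kappa}+O_\prec(\eta).$$
Summing over $k$ shows that $\tilde\kappa$ solves (2) up to $O_\prec(\eta)$. Every term on the left of (2) decreases in $\kappa$, so $|\gamma/\tilde\kappa-\gamma/\kappa|\prec\eta$. Consequently
$$\frac1{1+q}=\frac\gamma\kappa+O_\prec(\eta),\qquad \frac{\psi^\top\Pi_kR\psi}{1+q}=\frac{B_ks_k}n+O_\prec(\eta).\tag{11}$$

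*The signal.* By (7), $|\theta^{s+}-\theta^s|_\Sigma\prec b\eta$. The variance bound follows from (F3). The normal equations and (7) give $\gamma\,\mathbb E\theta^{s+}=n\,\mathbb E[r^s\psi/(1+q)]$. For any scalar $Y$, we have $|\mathbb E[Y\Sigma^{-1/2}\psi]|\le(\mathbb EY^2)^{1/2}$. So (11) yields
$$\kappa\,\mathbb E\theta^{s+}=n\Sigma(\theta_*-\mathbb E\theta^{s+})+n\Sigma^{1/2}e,\qquad |e|\prec b\eta.$$
Thus $\mathbb E\theta^{s+}-\bar\theta=nT^{-1}\Sigma^{1/2}e$. Since $|n\Sigma^{1/2}T^{-1}\psi(x)|^2\le nV$ for all $x$, the first claim follows.

*The noise.* Put $\nu_k=|\Pi_k\theta^e|_\Sigma$. By (6) and Lemma 8, $\psi^\top R\Sigma\Pi_k\theta^e\prec\sqrt V/n$. Hence (7) gives $(\nu_k^+)^2-\nu_k^2\prec\sqrt V/n$. By (F3), $(\nu_k^+)^2$ is within $O_\prec(\eta)$ of its mean.

To find the mean, take the inner product of the normal equations with $\Pi_k\theta^{e+}$ and use (11):
$$\begin{aligned}\frac\gamma{\sigma_k}\mathbb E(\nu_k^+)^2&=n\,\mathbb E\Big[\frac{r^e\,\psi^\top\Pi_k\theta^e}{1+q}+\frac{(r^e)^2\,\psi^\top\Pi_kR\psi}{(1+q)^2}\Big]\\&=\frac{n\gamma}\kappa\Big[-\mathbb E\nu_k^2+\frac{B_ks_k}n\Big(1+\sum_j\mathbb E\nu_j^2\Big)+O_\prec(\eta)\Big].\end{aligned}$$
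Replacing $\nu$ by $\nu^+$ and rearranging gives
$$\mathbb E(\nu_k^+)^2=\frac{B_ks_k^2}n\Big(1+\sum_j\mathbb E(\nu_j^+)^2\Big)+O_\prec(\eta).$$
Sum over $k$ and use $V\le1-c$. The factor in parentheses is then $(1-V)^{-1}+O_\prec(\eta)$, which proves the last claim. ∎

### B.6 The Gaussian model

**Lemma 12.** *There is a coupling such that*
$$\mathbb E\|(\theta_{\rm G}-\bar\theta)^\top\psi-H\|_\infty\prec(b+d^{-1/4})\sqrt{dV}.$$

*Proof.* Consider a subspace of the degree-$k$ harmonics with dimension at least $B_k/2$. A uniformly distributed element of its $L^2$ unit sphere has sub-Gaussian values of norm $O(1)$. By (F1), its sup norm is $O_\prec(\sqrt d)$. We use this for both parts of $\theta_{\rm G}$.

*The noise.* Let $G_k$ be independent Gaussian fields with covariances $Q_k$. Expand $\xi=\sum_kv_k'Q_k$, so that $H=\sum_k\sqrt{v'_k}\,G_k$ in law. By (3) and Section 1.4, $|v_k'-v_k|\lesssim V/d$.

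The law of $\theta^e$ is invariant under independent orthogonal transformations of the blocks. We may therefore realize $\psi^\top\theta^e$ as $\sum_k\nu_kG_k/\|G_k\|_2$, with $(\nu_k)$ independent of $(G_k)$. Lemma 11 and (4) give $\nu_k-\sqrt{v_k'}\prec d^{-1/4}\sqrt V$. For $k\ge1$, we have $\|G_k\|_2=1+O_\prec(d^{-1/2})$. Both terms with $k=0$ are $O_\prec(\sqrt V)$. Hence
$$\|\psi^\top\theta^e-H\|_\infty\prec d^{-1/4}\sqrt{dV}.$$

*The signal.* Choose a unit vector $e_k$ in block $k$ whose span contains $\Pi_k\theta_*$. Write
$$\Pi_k(\theta^s-\mathbb E\theta^s)=a_ke_k+\vartheta_k,\qquad \vartheta_k\perp e_k.$$
Invariance under the block transformations fixing $e_k$ makes $\vartheta_k$ spherically symmetric in the orthogonal complement of $e_k$ within its block. By Lemma 11 and the first paragraph, $\mathbb E\|\vartheta_k^\top\psi\|_\infty\prec b\sqrt{dV}$.

For a fresh Gaussian row, $\Pi_kR\psi$ is spherically symmetric in the whole block. Since $|R\psi|_\Sigma\prec\eta$, this gives $e_k^\top R\psi\prec\eta/\sqrt{\mu_k}$. By (7) and (F3), $a_k\prec b\sqrt{V/\mu_k}$. Also $\sup_x|e_k^\top\psi(x)|\le\sqrt{\mu_k}$, so these components contribute $O_\prec(b\sqrt V)$. The mean $\mathbb E\theta^s-\bar\theta$ is controlled by Lemma 11. ∎

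### B.7 Returning to the original kernel

Let all rows be spherical. Put $\alpha'=(\Psi\Psi^\top+\gamma I)^{-1}y$, so that $\theta=\Psi^\top\alpha'$. On $\Omega$, Lemma 7 gives
$$\|K+\lambda I-\Psi\Psi^\top-\gamma I\|\le Cnd^{-D/4}.$$
Thus $K+\lambda I$ is invertible on $\Omega$, and $\mathbf 1_\Omega\sum_i|\alpha_i-\alpha_i'|$ is negligible. The number $\gamma\alpha'_i$ is the $i$th training residual. So (7) and Lemma 8(d) give $\max_i|\alpha'_i|\prec1/\gamma$. Now
$$\hat f(x)-\theta^\top\psi(x)=\sum_i(\alpha_i-\alpha'_i)\,h(x_i^\top x)+\sum_i\alpha_i'\,h_>(x_i^\top x).\tag{12}$$
By Lemma 6, $\sup_x\sum_i(|x_i^\top x|+d^{-1/2})^D\prec1$. Lemma 7 therefore bounds both the values and the spherical gradient of the last sum in (12) by $O_\prec(1/\gamma)$. With (4) and (5), we get
$$\mathbf 1_\Omega\|\hat f-\bar f-(\theta-\bar\theta)^\top\psi\|_{\rm Lip}\prec d^{-1/4}\sqrt{dV}.$$

Every probe is bounded by the norm $\|\cdot\|_{\rm Lip}$, so we may replace $\hat f-\bar f$ by $(\theta_{\rm sph}-\bar\theta)^\top\psi$. The discretization and Lemma 10 replace the resulting supremum by its expectation in the Gaussian model. Lemma 12 and (F1) replace that model by $H$. Each step costs $O_\prec(\sqrt{bdV})$, and $V\asymp v$. This proves Theorem 1. ∎

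## Appendix C. Proofs of the error formulas

Under Assumption 5, (F2) gives $\|\bar f-f_*\|_j\le C_jd^{-\delta/3}\sqrt v$. Hence Assumption 4 holds with $b=d^{-\delta/3}$. Also $\|\bar f-f_*\|_{\rm Lip}\lesssim b\sqrt{dv}$.

### C.1 Proof of Theorem 2

Apply Theorem 1 with $u=0$ to three families: all evaluations, their negatives, and all difference quotients. This gives
$$\|\hat f-f_*\|_\infty=\mathbb E\max H+o_{\mathbb P}(\sqrt{dv}),\qquad \operatorname{Lip}(\hat f-f_*)=\mathbb E\operatorname{Lip}(H)+o_{\mathbb P}(\sqrt{dv}).$$
By (F1), changing one covariance coefficient from $c$ to $c'$ changes the expected maximum by at most $C\sqrt d\,|\sqrt c-\sqrt{c'}|$. So $\mathsf G$ is continuous, and (F5) holds uniformly over polynomials with bounded degree and coefficients. Applying it to $\xi/v$ gives $\mathbb E\max H\sim\sqrt d\,\mathsf G(\xi)$.

The upper bounds of order $\sqrt{dv}$ follow from (F1). The lower bounds follow from (F1), the symmetry of $H$, and the fact that $\nabla H(x)\sim N(0,\xi'(1)I_{d-1})$ on the tangent space. ∎

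### C.2 Proof of Theorem 3

*Step 1: the Gaussian maximum on a cap.* Let $A_d(\rho)=\mathbb E\sup_{\operatorname{dist}(x,x')\le\rho}H(x')$. Taylor expansion along geodesics, (F1) and the law of $\nabla H(x)$ give
$$|A_d(\rho)-\rho\sqrt{d\,\xi'(1)}|\le C\rho(\rho+1/d)\sqrt{dv}.\tag{13}$$
Since $A_d$ is nondecreasing, $A_d(\rho)\asymp\rho\sqrt{dv}$.

The points at distance $\varphi$ from $x$ form a sphere of one lower dimension, on which $H$ has covariance $\xi_\varphi$. Apply (F5) on a fixed finite grid of angles. By Gaussian concentration, each of these maxima is within $O(\sqrt v)$ of its mean in $L^1$. The bound $\mathbb E\operatorname{Lip}(H)\lesssim\sqrt{dv}$ lets the mesh tend to zero. Thus $A_d(\rho)=A(\rho)+o(\sqrt{dv})$ uniformly in $\rho$.

Letting the dimension tend to infinity in (13), with $\xi$ and $\rho$ fixed, gives $A(\rho)=(1+O(\rho))\rho\sqrt{d\,\xi'(1)}$. Hence $A_d(\rho)=(1+o(1))A(\rho)$ both when $\rho\to0$ and when $\rho$ stays away from zero. Passing to subsequences covers every sequence.

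*Step 2: the adversary's gain.* Put $g=\hat f-f_*$ and suppose $\rho>0$. For fixed $x$, the increments between $x$ and points within distance $\rho$, divided by $\rho$, are probes. Theorem 1 gives, on $\Omega$ and for either sign,
$$\sup_{\operatorname{dist}(x,x')\le\rho}\pm\big(g(x')-g(x)\big)=A_d(\rho)+O_\prec(\rho\sqrt{bdv}).$$
Therefore
$$\sup_{\operatorname{dist}(x,x')\le\rho}|g(x')|=|g(x)|+A_d(\rho)+O_\prec(\rho\sqrt{bdv}).\tag{14}$$
The constants are uniform in $x$. By Fubini's theorem, the error in (14) has $L^2(\mathbb S)$ norm $o_{\mathbb P}(A(\rho))$.

*Step 3: the error at a typical point.* Let $Z=\psi^\top\theta^e$. On $\Omega$, the right side of (12) is negligible in $L^2(\mathbb S)$ by Lemma 7. Together with (5), Lemma 11 and Assumption 5, this gives
$$\|g-Z\|_2=o_{\mathbb P}(\sqrt v),\qquad \|Z\|_2^2=(1+o_{\mathbb P}(1))\,v.$$

Write $Z(x)=\boldsymbol\varepsilon^\top W(x)$, with $W(x)=\Psi R\psi(x)$. For uniform $x$, Lemmas 8, 9 and 11 give $\max_i|W_i(x)|\prec\eta$ and $|W(x)|^2=v+O_\prec(\eta)$. The Berry–Esseen bound in Wasserstein distance gives
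$$\big|\mathbb E_{\boldsymbol\varepsilon}|Z(x)|-\sqrt{2/\pi}\,|W(x)|\big|\le C\max_i|W_i(x)|.$$
Hence $\mathbb E_{\boldsymbol\varepsilon}\|Z\|_1=(1+o_{\mathbb P}(1))\sqrt{2v/\pi}$.

As a function of $\boldsymbol\varepsilon$, $\|Z\|_1$ is convex and $L$-Lipschitz, with $L=\|\Sigma^{1/2}R\Psi^\top\|\prec n^{-1/2}$. Let $\boldsymbol\varepsilon'$ be an independent copy of the noise. The one-sided Efron–Stein inequality bounds the conditional variance of $\|Z\|_1$ by $L^2\,\mathbb E\max_i(\varepsilon_i-\varepsilon_i')^2\prec1/n$. Since $1/n\lesssim v/d$, we obtain $\|Z\|_1=(1+o_{\mathbb P}(1))\sqrt{2v/\pi}$.

Squaring (14) and integrating over $x$ proves the theorem. The case $\rho=0$ is contained in Step 3. ∎

### C.3 Proof of Corollary 4

Train $\hat f'$ on the same inputs and target, with independent noise. Then $(\hat f-\hat f')/\sqrt2$ is the predictor for the zero target, with noise satisfying Assumption 3. Theorems 2 and 3 apply to it.

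Each of $\|\hat f-f_*\|_\infty$, $\operatorname{Lip}(\hat f)$ and $\mathcal R(\rho)^{1/2}$ is a seminorm of $\hat f$ minus a fixed function. For small $c$, the triangle inequality shows that $\hat f$ and $\hat f'$ both violate the corresponding bound with probability $o(1)$. They are conditionally i.i.d. given the inputs, so this probability is at least the square of the probability that $\hat f$ violates it. The last assertion follows from (4). ∎

### C.4 Verification of the examples

By (5), up to a uniformly negligible function,
$$f_*-\bar f=(f_*-P_0f_*)-\sum_{k=1}^Ds_kP_kf_*+(1-s_0)P_0f_*.$$
By (F2), the first two terms have $L^j$ norm at most $C_j\|f_*-P_0f_*\|_j$. This is at most $C_j'\min\{\|f_*\|_\infty,\operatorname{Lip}(f_*)/\sqrt d\}$. Also $1-s_0\lesssim1/d$. These bounds prove both claims after Assumption 4.

For Assumption 5, let $\lambda$ be bounded. Then $1-s_k\lesssim d^k/n$ for each fixed $k$, and $\sqrt{dv}\gtrsim\max\{d^{1/4},d/\sqrt n\}$.

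- A linear target of unit variance has $\operatorname{Lip}(\bar f-f_*)\lesssim d^{3/2}/n\lesssim d^{-\delta/2}\sqrt{dv}$.
- For a uniformly bounded polynomial of bounded degree, the harmonic extension $t\mapsto\sum_kt^kP_kf_*(x)$ is bounded on $[0,1]$. Its coefficients are therefore bounded, and (F1) gives $\operatorname{Lip}(\bar f-f_*)=O(1)$.
- For a polynomial of degree $k$ and unit $L^2$ norm, $\|P_jf_*\|_\infty\le\sqrt{B_j}$. This gives $\operatorname{Lip}(\bar f-f_*)\lesssim d^{3k/2}/n\le1$.

In all three cases $|P_0(\bar f-f_*)|\lesssim1/n$, so Assumption 5 holds.
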